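# A Short Proof of the El Ouali–Fohlin–Srivastav Bound for the Hitting Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a hypergraph with $n$ vertices, maximum edge size $l\ge2$ and maximum degree $\Delta$. El Ouali, Fohlin and Srivastav (2013) analysed an LP rounding and repairing algorithm for the hitting set problem when $l=O(\sqrt n)$ and $\Delta=O(n^{1/4})$. One run achieves the ratio $l(1-c_0/\Delta)$, where $c_0\approx0.0732$, with probability at least $3/5$. We derive this from a single application of Markov's inequality. The proof gives the constant $1/8$, needs no upper bound on $l$, and applies whenever $n\ge400\Delta^3$ and no vertex is isolated. For $l\ge3$, another choice of the rounding parameter removes these two conditions, with the constant $2/27>c_0$. Finally, a short count gives the ratio $l-(l-1)/\Delta$ on every hypergraph if the random choices are switched off and the repair is inclusion-minimal. The same count applies to any minimal hitting set inside the union of a maximal matching, so the ratio itself requires neither linear programming nor probability.

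**Keywords:** Approximation algorithms, hitting set, vertex cover, randomised rounding, minimal hitting sets.

## 1 Introduction

A hitting set of a hypergraph $\mathcal H=(V,\mathcal E)$ is a set of vertices that meets every edge. We write $\mathrm{Opt}$ for the least size of such a set, $n$ and $m$ for the numbers of vertices and edges, $l$ for the largest edge size and $\Delta$ for the largest degree.

The union of a maximal matching is a hitting set of size at most $l\cdot\mathrm{Opt}$. For fixed $l$, Khot and Regev [6] excluded every smaller constant ratio under the unique games conjecture. Ratios below $l$ that depend on $n$ or $\Delta$ were obtained by Krivelevich [7], Halperin [4] and Okun [8]. El Ouali, Fohlin and Srivastav allowed both $l$ and $\Delta$ to grow, and proved the following for their algorithm VC-$\mathcal H$.

**Theorem A ([3], Theorem 3).** *If $l=O(\sqrt n)$ and $\Delta=O(n^{1/4})$, then with probability at least $\frac35$ the algorithm VC-$\mathcal H$ returns a hitting set $C$ with*
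$$|C|\le l\Big(1-\frac{c_0}{\Delta}\Big)\mathrm{Opt},\qquad c_0=\frac{\sqrt2-1}{4\sqrt2}=0.0732\ldots$$

The statement presupposes $l\ge2$ and a suitable value of the algorithm's parameter $\epsilon$. The proof in [3] uses $l\ge3$ and $\Delta\le n^{1/4}/32$. It combines an auxiliary linear program, a product inequality from [9], LP duality, the bounded differences inequality and a Chernoff bound. Vertices of LP value zero are treated in a separate case.

The closest other work is that of Saket and Sviridenko [10], who obtain the expected ratio $l-(l-1)\Delta^{-1/(l-1)}$ by scaled rounding and repairing; see also Chekuri and Quanrud [2]. For $l\ge3$ this ratio is at least as good as those proved here, and we claim no new approximation record. However, the expectation alone does not give Theorem A. Markov's inequality applied to $|C|$ turns an expected ratio $l(1-2\delta)$ into the ratio $l(1-\delta)$ with a guaranteed success probability of only $\delta/(1-\delta)$.

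**Our Results.** We apply Markov's inequality to the *excess* of $|C|$ over the mean size of the rounded set. Only a first moment of the number of uncovered edges is then needed, and none of the five tools listed above is used. This proves Theorem A, with $\frac18$ in place of $c_0$, for hypergraphs without isolated vertices and with $n\ge400\Delta^3$ (Theorem 1). The repairing choices are arbitrary, and the value of $\epsilon$ used in [3] is covered too (Remark 1). The two expectation estimates in this proof are the standard ones for rounding with repair, as in [3, 10]. Our simplification lies in passing from them to the success probability of one run.

Padding with isolated vertices would make the growth conditions of Theorem A vacuous, so it is natural to exclude such vertices. Nevertheless, we also prove the conclusion without any condition on $n$ or on isolated vertices. Theorem 2 does this for $l\ge3$, with arbitrary repairing choices made one edge at a time. Corollary 1 does it for all $l\ge2$, with probability one, for $\epsilon=1$ and an inclusion-minimal repair. It rests on a counting argument (Theorem 3), which also gives a proof of the ratio in Theorem A that uses no linear program and no probability.

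Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 contains the complete proof of Theorem A. Section 5 removes the growth conditions, and Section 6 states a remaining question.

## 2 Preliminaries and Definitions

**Hypergraphs.** Throughout, edges are non-empty, $m\ge1$ and $l\ge2$. The degree $d(v)$ counts the edges containing $v$, and $v$ is *isolated* if $d(v)=0$. A *matching* is a family of pairwise disjoint edges. A hitting set is *minimal* if none of its proper subsets is a hitting set.

**Probabilistic Tools.** We use Markov's inequality, $\Pr(Z>a)\le\mathbb E(Z)/a$ for $Z\ge0$ and $a>0$. Write $t^+=\max\{t,0\}$. If $Y$ has mean $\mu$, then the positive and negative parts of $Y-\mu$ have equal expectations. By the Cauchy–Schwarz inequality,
$$\mathbb E\big((Y-\mu)^+\big)=\tfrac12\,\mathbb E|Y-\mu|\le\tfrac12\sqrt{\mathrm{Var}(Y)}.\tag{1}$$

## 3 The Randomised Algorithm

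The LP relaxation of the hitting set problem is
$$\min\Big\{\sum_{v\in V}x_v\ :\ x\in[0,1]^V,\ \ \sum_{v\in E}x_v\ge1\ \text{ for all }E\in\mathcal E\Big\}.$$
Its value $\mathrm{Opt}^*$ is at most $\mathrm{Opt}$. We abbreviate $L:=l\cdot\mathrm{Opt}^*$.

**Algorithm VC-$\mathcal H$ [3].**

*Input:* A hypergraph $\mathcal H$ and a parameter $\epsilon\in[0,1]$. Put $\lambda:=l(1-\epsilon)$.

1. Compute an optimal LP solution $x$. Let $S:=\{v:x_v>0\}$ and $S_1:=\{v:x_v=1\}$.
2. (Rounding) Form a set $R$ by taking each vertex $v$ independently with probability $p_v$. Here $p_v=1$ for $v\in S_1$, and $p_v=\min\{1,\lambda x_v\}$ otherwise.
3. (Repairing) Start with $C:=R$. While some edge misses $C$, choose any such edge $E$ and add any vertex of $E\cap S$ to $C$.
4. Return $C$.

Step 2 merges the deletion, threshold and rounding steps of [3], and yields the same random set. Section 4 uses only one property of Step 3: it adds at most one vertex for each edge missed by $R$. This is also the property used in [3, inequality (1)].

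## 4 Analysis of the Algorithm VC-$\mathcal H$

Summing the LP constraints gives
$$m\le\sum_{v}d(v)x_v\le\Delta\,\mathrm{Opt}^*=\frac{\Delta L}{l}.\tag{2}$$

**Lemma 1.** *If $0\le\delta<\epsilon\le1-\frac1l$, then*
$$\Pr\big(|C|>(1-\delta)L\big)\le\frac{m\epsilon^l+\frac12\sqrt L}{(\epsilon-\delta)L}.$$

*Proof.* Since $\lambda\ge1$, we have $p_v\le\lambda x_v$ for every $v$. So $Y:=|R|$ has mean $\mu\le(1-\epsilon)L$, and by independence $\mathrm{Var}(Y)\le\mu\le L$.

Let $U$ be the number of edges missed by $R$. An edge containing a vertex with $p_v=1$ is never missed. Any other edge $E$ is missed with probability $\prod_{v\in E}(1-\lambda x_v)$. Pad this product with ones until it has $l$ factors. These factors sum to at most $l-\lambda=l\epsilon$, so their product is at most $\epsilon^l$ by the AM–GM inequality. Thus $\mathbb E(U)\le m\epsilon^l$.

The variable $Z:=U+(Y-\mu)^+$ is non-negative. It satisfies
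$$|C|\le Y+U\le(1-\epsilon)L+Z,\qquad\text{and by (1),}\qquad\mathbb E(Z)\le m\epsilon^l+\tfrac12\sqrt L.$$
Apply Markov's inequality to $Z$ with $a=(\epsilon-\delta)L$. □

**Theorem 1.** *Let $\mathcal H$ have no isolated vertices, and let $l\ge2$ and $n\ge400\Delta^3$. For $\epsilon=\frac1{2\Delta}$, with probability at least $\frac35$ the output of VC-$\mathcal H$ satisfies*
$$|C|\le l\Big(1-\frac1{8\Delta}\Big)\mathrm{Opt}^*.$$

*Proof.* By (2) and $l\ge2$ we have $m\epsilon^l\le\frac{L}{8\Delta}$. Every vertex lies in an edge, so $n\le lm\le\Delta L$. Hence $L\ge400\Delta^2$ and $\frac12\sqrt L\le\frac{L}{40\Delta}$. Lemma 1 with $\delta=\frac1{8\Delta}$ bounds the failure probability by
$$\frac{1/8+1/40}{1/2-1/8}=\frac25.\qquad\square$$

Theorem A follows, since $\frac18>c_0$ and $\Delta=O(n^{1/4})$ implies $n\ge400\Delta^3$ for large $n$. The explicit condition $\Delta\le n^{1/4}/32$ of [3] implies it for every $n$.

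*Remark 1.* The change of $\epsilon$ is only a convenience. The analysis in [3] takes $\epsilon=(1+\beta)L/(4m)$ with $\beta=\sqrt2\,l/\sqrt n$. It works in the range $l\ge3$, $\beta\le1$, $\epsilon\le\frac23$ and $\Delta\le n^{1/4}/32$, with no isolated vertices. In this range, (2) and $L\ge n/\Delta$ give
$$\epsilon\ge\frac3{4\Delta},\qquad m\epsilon^l\le m\epsilon^3\le\frac{\epsilon L}3,\qquad\epsilon\sqrt L\ge\frac34\sqrt{\frac n{\Delta^3}}\ge768.$$
Take $\delta=\epsilon/9\ge\frac1{12\Delta}>\frac{c_0}\Delta$. Lemma 1 bounds the failure probability by $\frac98\big(\frac13+\frac1{1536}\big)<\frac25$.

## 5 Analysis without Growth Conditions

In this section $n$ and $\Delta$ are arbitrary, and isolated vertices are allowed. We use a standard property of the LP support, usually derived from complementary slackness (cf. Hochbaum [5]). A direct proof is included.

**Lemma 2.** *Let $r\ge1$. If $A\subseteq S$ meets every edge in at most $r$ vertices, then $|A|\le r\,\mathrm{Opt}^*$. In particular, $|S|\le L$.*

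*Proof.* For small $t>0$, the vector $(1+t)x-\frac tr\mathbf 1_A$ is non-negative and has sum at least $1$ on every edge. Truncating its entries at $1$ makes it feasible. Hence $\mathrm{Opt}^*\le(1+t)\mathrm{Opt}^*-\frac tr|A|$. □

### 5.1 Arbitrary Repairing

**Theorem 2.** *Let $l\ge3$. Put $\epsilon=\frac2{3\sqrt\Delta}$ if $L\ge\frac{27}2\Delta$, and $\epsilon=1$ otherwise. Whatever choices are made in Step 3, with probability at least $\frac35$ the output of VC-$\mathcal H$ satisfies*
$$|C|\le l\Big(1-\frac2{27\Delta}\Big)\mathrm{Opt}^*\le l\Big(1-\frac{c_0}\Delta\Big)\mathrm{Opt}.$$

*Proof.* *Case 1: $L\ge\frac{27}2\Delta$.* Here $\epsilon\le\frac23\le1-\frac1l$ and $\epsilon^2L\ge6$. By (2), $m\epsilon^l\le\frac13\Delta L\epsilon^3=\frac4{27}\epsilon L$. Lemma 1 with $\delta=\epsilon/9\ge\frac2{27\Delta}$ bounds the failure probability by
$$\frac98\Big(\frac4{27}+\frac1{2\sqrt6}\Big)=0.396\ldots<\frac25.$$

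*Case 2: $L<\frac{27}2\Delta$.* Now $R=S_1$. If no repair is needed, then $|C|\le\mathrm{Opt}^*$ and we are done. Otherwise consider the last edge repaired. It avoids $S_1$, so its LP constraint forces it to contain at least two vertices of $S$. Only one of them lies in $C$. Since $C\subseteq S$, Lemma 2 gives $|C|\le L-1\le\big(1-\frac2{27\Delta}\big)L$. □

### 5.2 Minimal Repairing

The next argument uses the classical fact that each vertex of a minimal hitting set has an edge which only it hits (see Berge [1]). Part (a) is independent of everything above.

**Theorem 3.** *Let $l\ge2$, and let $C$ be a minimal hitting set contained in either*

*(a) the union of a maximal matching, or*

*(b) the support $S$ of an optimal LP solution.*

*Then*
$$|C|\le\Big(l-\frac{l-1}\Delta\Big)\mathrm{Opt}\le l\Big(1-\frac1{2\Delta}\Big)\mathrm{Opt}.$$

*Proof.* Let $T$ be an optimal hitting set. Every edge has at most $l-1$ vertices outside $T$, and therefore
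$$|C\setminus T|\le(l-1)|T|.$$
In case (a) this holds because a matching has at most $|T|$ edges. In case (b) it follows from Lemma 2 with $A=C\setminus T$.

Each $v\in C\setminus T$ lies in an edge $E_v$ with $E_v\cap C=\{v\}$. These edges are distinct, and each contains a vertex of $T\setminus C$. Thus $|C\setminus T|\le\Delta|T\setminus C|$, and
$$|C|-|T|=|C\setminus T|-|T\setminus C|\le\Big(1-\frac1\Delta\Big)(l-1)|T|.\qquad\square$$

A set as in (a) is found in polynomial time: build a maximal matching greedily, take its vertices, and discard redundant ones one by one. Part (b) gives the same guarantee for a version of VC-$\mathcal H$.

**Corollary 1.** *Let $l\ge2$ and $\epsilon=1$. Suppose that Step 3 adds an inclusion-minimal set $Q\subseteq S\setminus S_1$ for which $S_1\cup Q$ is a hitting set. Then VC-$\mathcal H$ always returns a hitting set of size at most $\big(l-\frac{l-1}\Delta\big)\mathrm{Opt}$.*

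*Proof.* Each $v\in Q$ has an edge that meets $C=S_1\cup Q$ only in $v$. This edge stays uncovered until $v$ is added, so adding $Q$ is a valid execution of Step 3.

If $v\in S_1$, then $x_v$ cannot be decreased, so $v$ lies in an edge whose LP sum is exactly $1$. This edge meets $S$, and hence $C$, only in $v$. So $C$ is minimal, and Theorem 3(b) applies. □

*Remark 2.* Theorem 3(a) improves on the ratio of Theorem A with a deterministic algorithm. For graphs it gives $2-1/\Delta$, which equals the expected ratio of [10]. Its ingredients are classical, though we know of no earlier statement of this bound for minimal hitting sets.

## 6 Further Work

For $l=2$, our results either assume the conditions of Theorem 1 or prescribe a minimal repair. It would be interesting to know whether Theorem 2 extends to all graphs with arbitrary repairing choices. It is also natural to ask whether a counting argument as short as that of Theorem 3 can reach the ratio of Saket and Sviridenko for $l\ge3$.

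## References

1. Berge, C.: Hypergraphs: Combinatorics of Finite Sets. North-Holland (1989)
2. Chekuri, C., Quanrud, K.: On approximating (sparse) covering integer programs. In: Proc. SODA 2019. arXiv:1807.11538
3. El Ouali, M., Fohlin, H., Srivastav, A.: A randomised approximation algorithm for the hitting set problem. In: WALCOM 2013, LNCS 7748, pp. 101–113. Springer (2013). Journal version: Theoret. Comput. Sci. 555, 23–34 (2014). All references above are to the conference version.
4. Halperin, E.: Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. In: Proc. SODA 2000, pp. 329–337
5. Hochbaum, D.S.: Approximation algorithms for the set covering and vertex cover problems. SIAM J. Comput. 11(3), 555–556 (1982)
6. Khot, S., Regev, O.: Vertex cover might be hard to approximate to within $2-\epsilon$. J. Comput. Syst. Sci. 74(3), 335–349 (2008)
7. Krivelevich, M.: Approximate set covering in uniform hypergraphs. J. Algorithms 25(1), 118–143 (1997)
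8. Okun, M.: On approximation of the vertex cover problem in hypergraphs. Discrete Optim. 2(1), 101–111 (2005)
9. Peleg, D., Schechtman, G., Wool, A.: Randomized approximation of bounded multicovering problems. Algorithmica 18(1), 44–66 (1997)
10. Saket, R., Sviridenko, M.: New and improved bounds for the minimum set cover problem. In: APPROX/RANDOM 2012, LNCS 7408, pp. 288–300. Springer (2012)
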